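\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Sharp Gaussian Comparison Inequality for\\ Self-Normalized Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

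\maketitle

\vspace{-30pt}
\begin{abstract}
We determine how far a self-normalized martingale, maximized over an arbitrary subset of $\R^d$, can exceed the value $\beta$ predicted by the central limit theorem. Up to logarithms, a PAC-Bayesian argument bounds it by $d^{1/3}\beta^{2/3}$, and convex sets admit the estimation error $\beta^3\wedge d^{1/3}\beta^{2/3}$. Random tree codes show that no estimator improves on these exponents. The same arguments identify $d^{1/4}$, again up to a logarithm, as the largest ratio of martingale to Gaussian averages in a $d$-dimensional normed space.
\end{abstract}

\section{Self-Normalized Martingales and Their Gaussian Limits}

When covariates depend on earlier observations, as in an autoregression or a linear bandit, the error of least squares is controlled by a self-normalized martingale. The standard bound is that of \citet{abbasi}, obtained by pseudo-maximization \citep{pena}. \citet{ziemann} rewrote its proof in PAC-Bayesian form and brought it closer to the central limit theorem by replacing the variance proxy with the variance. \citet{chugg} and \citet{janz} have since extended and sharpened his bound. These results say that an adaptive design costs only a logarithm when the parameter ranges over $\R^d$ or a ball. For a smaller parameter set, the central limit theorem may predict an error far below $d$. We ask how much of that gain survives adaptivity.

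We work in the following setting. Fix a horizon $T$, nonempty compact sets $\Theta,\X\subset\R^d$ and a filtration $\mathcal F_{0:T}$. We observe $X_k$ and $Y_k=\langle\theta_\star,X_k\rangle+W_k$, where $\theta_\star\in\Theta$. The covariate $X_k\in\X$ is $\mathcal F_{k-1}$-measurable. The noise $W_k$ is $\mathcal F_k$-measurable and satisfies $\E[e^{aW_k}|\mathcal F_{k-1}]\le e^{a^2/2}$ for all $a\in\R$. With $\|\lambda\|_V^2=\lambda^\T V\lambda$, set
\begin{equation}
S_t\triangleq\sum_{k=1}^tW_kX_k,\qquad V_t\triangleq\sum_{k=1}^tX_kX_k^\T,\qquad Z_t(\lambda)\triangleq\langle\lambda,S_t\rangle-\frac12\|\lambda\|_{V_t}^2 .
\end{equation}
Least squares over $\Theta$ maximizes $Z_t(\theta-\theta_\star)$. For a stopping time $\tau$ and $\Gamma\succ0$, the bound of \citet{abbasi} states that with probability at least $1-\delta$:
\begin{equation}\label{eq:aps}
\sup_{\lambda\in\R^d}\Big\{Z_\tau(\lambda)-\frac12\|\lambda\|_\Gamma^2\Big\}=\frac12\|S_\tau\|^2_{(V_\tau+\Gamma)^{-1}}\le\frac12\log\det(I+\Gamma^{-1}V_\tau)+\log(1/\delta).
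\end{equation}

To describe the Gaussian benchmark, let $\V$ be the set of matrices $\int xx^\T\mathrm d\mu(x)$, where $\mu$ is a measure on $\X$ of mass at most $T$. This set is compact and convex, and it contains $0$ and every $V_t$. For independent data with unit noise variance, the central limit theorem replaces $(S_T,V_T)$ by $(V^{1/2}G,V)$, with $V\in\V$ and $G\sim\mathsf N(0,I)$. The replacement is exact for a fixed design with Gaussian noise. Accordingly, we let $\beta\ge1$ be any number such that
\begin{equation}\label{eq:beta}
\E\sup_{\theta\in\Theta}\Big\{\langle\theta-\theta_0,V^{1/2}G\rangle-\frac12\|\theta-\theta_0\|_V^2\Big\}\le\beta\qquad\textnormal{for all }V\in\V,\ \theta_0\in\Theta .
\end{equation}
The left side is a Gaussian version of the offset complexity of \citet{liang}. It is at most $d/2$, and it plays the role of an effective number of parameters. Under every fixed design with Gaussian noise, least squares has $\E\|\hat\theta-\theta_\star\|^2_{V_T}\le8\beta$ (see \eqref{eq:identity} below).

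Existing bounds for general $\Theta$ under dependence use covering numbers in the supremum norm \citep{russo}, sequential covering numbers \citep{rakhlin}, or mixing assumptions \citep{ziemanntu}. They do not compare the martingale with \eqref{eq:beta}. Threshold functions show that some loss is unavoidable \citep{littlestone}, but thresholds on $d$ points lose only a factor $\log d$. To our knowledge, the true loss had not been located between this example and the bound of order $d$ in \eqref{eq:aps}. In this note we find it. The upper bound follows the route of \citet{ziemann} with a different prior, a net smoothed by a Gaussian. The lower bound takes $\Theta$ to be, in essence, the set of values of a randomly drawn martingale.

The results are stated next. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Supporting lemmata are collected in Section~\ref{sec:aux}.

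\subsection{The Results}

Throughout, $c$ and $C$ denote positive universal constants and $|\cdot|$ is the Euclidean norm. We fix $\delta\in(0,1)$ and a stopping time $\tau\le T$, and write
\[
D\triangleq\sup_{V\in\V}\sup_{\theta,\theta'\in\Theta}\|\theta-\theta'\|_V\qquad\textnormal{and}\qquad\ell\triangleq\log(e+D).
\]
If $|\langle\theta,x\rangle|\le1$ on $\Theta\times\X$, then $D\le2\sqrt T$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:beta}. With probability at least $1-\delta$:
\begin{equation}\label{eq:main}
\sup_{\theta\in\Theta}Z_\tau(\theta-\theta_\star)\le C\big(d^{1/3}\beta^{2/3}+\beta\ell\big)+\log(1/\delta).
\end{equation}
Also with probability at least $1-\delta$, the error $\|\hat\theta-\theta_\star\|^2_{V_\tau}$ of least squares over $\Theta$ is at most eight times the right side.
\end{theorem}

For convex sets the dimension can be removed.

\begin{theorem}\label{thm:convex}
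Assume \eqref{eq:beta} and let $\Theta$ be convex. There is a finite set $\mathcal N\subset\R^d$, depending only on $(\Theta,\X,T,\beta)$, such that least squares over $\mathcal N$ satisfies, with probability at least $1-\delta$:
\[
\|\hat\theta-\theta_\star\|^2_{V_\tau}\le C\beta^3\ell^2+12\log(1/\delta).
\]
\end{theorem}

All of these exponents are optimal. By an estimator we mean any function of $(X_{1:T},Y_{1:T})$.

\begin{theorem}\label{thm:lower}
Let $d\ge4$ and $C\log d\le\beta\le d$. For arbitrarily large $T$ there are $\Theta,\X\subset\R^d$, satisfying \eqref{eq:beta} and $\ell\le C\log d$, with the following property. For every estimator there are $\theta_\star\in\Theta$ and an adaptive design such that, with i.i.d.\ standard Gaussian noise,
\[
\E\|\hat\theta-\theta_\star\|^2_{V_T}\ge c\,d^{1/3}\beta^{2/3}.
\]
One may take $\X$ to be the Euclidean unit ball. If instead $\Theta$ is required to be convex, the statement holds with lower bound $c\,(\beta^3\wedge d^{1/3}\beta^{2/3})/\log d$.
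\end{theorem}

The corresponding question for norms has a different exponent.

\begin{theorem}\label{thm:norm}
Let $\|\cdot\|$ be any norm on $\R^d$ and $\gamma\triangleq\sup_{V\in\V}\E\|V^{1/2}G\|$. With probability at least $1-\delta$:
\begin{equation}\label{eq:norm}
\|S_\tau\|\le C\gamma\big(d^{1/4}+\sqrt{\log(1/\delta)}\big).
\end{equation}
Conversely, for every $d\ge4$ there is a norm on $\R^d$ with the following two properties when $\X$ is its unit ball. First, $\gamma\le C\sqrt{T\log d}$ for all $T$. Second, for $T=\lfloor\frac12\sqrt{d\log d}\rfloor$, an adaptive design with random signs as noise has $\|S_T\|=T\ge c\,(d/\log d)^{1/4}\gamma$ surely.
\end{theorem}

\paragraph{Remarks on Theorems \ref{thm:main}--\ref{thm:norm}:}

\begin{enumerate}[leftmargin=1.5em]
\item Theorems~\ref{thm:main} and \ref{thm:lower} match up to a universal constant for $C\log d\le\beta\le d/\log^3d$. A model whose fixed-design error is logarithmic thus has adaptive error $d^{1/3}$ in the worst case, up to logarithms. At $\beta=d$, \eqref{eq:main} has the same order as \eqref{eq:aps}. On the need for some dependence on the scale $D$, see \citet{chen}.

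\item By Theorem~\ref{thm:convex}, a bounded convex class with $\beta\le T^a$ for some $a<1/3$ has vanishing error per sample under every adaptive design, in any dimension. The borderline $T^{1/3}$ is the rate of monotone functions, a class that contains all thresholds.

\item Theorem~\ref{thm:norm} exhibits a $d$-dimensional space with type 2 constant $O(\sqrt{\log d})$ and martingale type 2 constant \citep{pisier} at least $c\,(d\log d)^{1/4}$. That the ratio of these constants is unbounded follows from \citet{james}. We are not aware of an earlier determination of its growth in $d$.

\item After a burn-in, and locally around $\theta_\star$, \eqref{eq:main} holds with the variance in place of the variance proxy. See Remark~\ref{rem:bernstein}.

\item The results are sharp in the worst case over $\Theta$, and for estimators that are not told the design rule. They need not be sharp for a given $\Theta$. No choice of prior can repair this: Section~\ref{sec:noprior} shows that pseudo-maximization cannot prove the matrix Azuma inequality.
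\end{enumerate}

\section{PAC-Bayesian Bounds with Smoothed Nets}\label{sec:upper}

Only the projection of $\lambda$ on the span of $\X$ affects $Z_\tau(\lambda)$, so in this section we assume that $\X$ spans $\R^d$. Since $\exp Z_t(\lambda)$ is a supermartingale, optional stopping gives
\begin{equation}\label{eq:canonical}
\E\exp Z_\tau(\lambda)\le1\qquad\textnormal{for all }\lambda\in\R^d .
\end{equation}
We combine \eqref{eq:canonical} with the PAC-Bayesian lemma, in the form given by \citet[Lemma 1]{ziemann}.

\begin{lemma}\label{lem:pb}
Let $\pi$ be a nonrandom probability measure concentrated on a set of $\lambda$ with $\E\exp Z_\tau(\lambda)\le1$. With probability at least $1-\delta$, every probability measure $\rho$ on that set satisfies
\[
\int Z_\tau\,\mathrm d\rho\le\KL(\rho,\pi)+\log(1/\delta).
\]
\end{lemma}

We also use Sudakov's inequality \citep[Theorem 3.18]{ledoux}: a bounded set $A$ is covered by $N$ balls of $\|\cdot\|_V$-radius $r$, centered in $A$, with
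\begin{equation}\label{eq:sudakov}
\log N\le Cr^{-2}\Big(\E\sup_{\lambda\in A}\langle\lambda,V^{1/2}G\rangle\Big)^2 .
\end{equation}

Let $\bar V$ maximize the determinant over $\V$. This is the optimal design of \citet{kiefer}. Differentiating $\log\det$ along the segment from $\bar V$ to $V$ shows that
\begin{equation}\label{eq:kw}
\tr(\bar V^{-1}V)\le d\qquad\textnormal{for all }V\in\V .
\end{equation}
A net for this one fixed design controls every adaptive design.

\begin{proposition}\label{prop:net}
Suppose that $\Lambda\subset\R^d$ is covered by $N$ balls of $\|\cdot\|_{\bar V}$-radius $r$. With probability at least $1-\delta$:
\[
\sup_{\lambda\in\Lambda}Z_\tau(\lambda)\le\log N+r\sqrt d+\log(1/\delta).
\]
\end{proposition}

\begin{proof}
Let $\lambda_1,\dots,\lambda_N$ be the centers and let $\eta=r/\sqrt d$. Take $\pi=\frac1N\sum_i\mathsf N(\lambda_i,\eta\bar V^{-1})$. For $\lambda\in\Lambda$, take $\rho=\mathsf N(\lambda,\eta\bar V^{-1})$. Keeping only the component of $\pi$ nearest to $\lambda$ gives $\KL(\rho,\pi)\le\log N+r^2/(2\eta)$. By \eqref{eq:kw},
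\[
\int Z_\tau\,\mathrm d\rho=Z_\tau(\lambda)-\frac\eta2\tr(\bar V^{-1}V_\tau)\ge Z_\tau(\lambda)-\frac{\eta d}2 .
\]
Now apply Lemma~\ref{lem:pb} and note that $r^2/(2\eta)+\eta d/2=r\sqrt d$.
\end{proof}

The smoothing matters. The squared $V_\tau$-distance from $\lambda$ to its net point can be as large as $r^2d$. Paying this in place of $r\sqrt d$ would lead to $\beta\sqrt d$ in \eqref{eq:main}.

\subsection{Warm-up: Deviation Bounds in an Arbitrary Norm}

We first prove \eqref{eq:norm}. Let $K$ be the dual unit ball and let $a>0$. By \eqref{eq:sudakov}, $aK$ is covered by $\exp(Ca^2\gamma^2)$ balls of $\|\cdot\|_{\bar V}$-radius one. For $\lambda\in K$ and $V\in\V$ we have $\|\lambda\|_V=\sqrt{\pi/2}\,\E|\langle\lambda,V^{1/2}G\rangle|\le\sqrt2\gamma$. Hence $\sup_{aK}Z_\tau\ge a\|S_\tau\|-a^2\gamma^2$. Proposition~\ref{prop:net} now gives, with probability at least $1-\delta$,
\[
a\|S_\tau\|\le Ca^2\gamma^2+\sqrt d+\log(1/\delta).
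\]
Choosing $a^2\gamma^2=\sqrt d+\log(1/\delta)$ yields \eqref{eq:norm}.

\subsection{Arbitrary Sets: Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:entropy}, for every $r>0$ the set $\Theta-\theta_\star$ is covered by $N$ balls of $\|\cdot\|_{\bar V}$-radius $r$, with $\log N\le C(\beta\ell+\beta^2/r^2)$. Take $r=\beta^{2/3}d^{-1/6}$, so that $\beta^2/r^2=r\sqrt d=d^{1/3}\beta^{2/3}$. Proposition~\ref{prop:net} gives \eqref{eq:main}.

For the second claim we use the identity
\begin{equation}\label{eq:identity}
\|\lambda\|^2_{V_\tau}=8Z_\tau(\lambda/2)-4Z_\tau(\lambda).
\end{equation}
Least squares has $Z_\tau(\hat\theta-\theta_\star)\ge Z_\tau(0)=0$. Its error is therefore at most eight times the supremum of $Z_\tau$ over $(\Theta-\theta_\star)/2$, and this set is also covered by $N$ balls of radius $r$. (For a fixed design with Gaussian noise, \eqref{eq:beta} applied to $V_T/4$ bounds the mean of this supremum by $\beta$.) \hfill$\blacksquare$

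\begin{remark}\label{rem:bernstein}
Replace sub-Gaussianity by the assumption that $W_k$ is a martingale difference with $|W_k|\le B$ and conditional variance at most $1-\e$. As in \citet[proof of Lemma 2]{ziemann}, \eqref{eq:canonical} then holds on the domain $B\sup_{x\in\X}|\langle\lambda,x\rangle|\le\e$. In the proof of Proposition~\ref{prop:net}, condition $\pi$ on this domain, and condition $\rho$ on the $\|\cdot\|_{\bar V}$-ball of squared radius $2\eta d$ around its mean. The ball has probability at least $1/2$. So the mean of $\rho$ is unchanged, its covariance decreases, and, if the ball lies in the domain, the bound on the divergence grows by at most $\log2$. By \eqref{eq:kw}, $\|x\|^2_{\bar V^{-1}}\le d/T$ on $\X$. Hence, once $T\ge8\e^{-2}B^2d^{4/3}\beta^{2/3}$, the bound \eqref{eq:main} holds for the supremum over those $\theta\in\Theta$ with $B\sup_{x\in\X}|\langle\theta-\theta_\star,x\rangle|\le\e/2$.
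\end{remark}

\subsection{Convex Sets: Proof of Theorem~\ref{thm:convex}}

Write $\|\lambda\|_\V=\sup_{V\in\V}\|\lambda\|_V$. By Lemma~\ref{lem:entropy} there is an integer $1\le n\le C\beta\ell$ such that, for each $V\in\V$, the set $\Theta$ is covered by at most $e^n$ balls of $\|\cdot\|_V$-radius $\sqrt\beta$. Put $h=15n\sqrt\beta$. We claim that $\Theta$ lies within $\|\cdot\|_\V$-distance $h$ of an affine subspace $E$ of dimension less than $n$. We compare the volume of a greedily chosen simplex with covering numbers, as do \citet{li}, but we choose a new design at each step.

Suppose that the claim fails. Then there are $\theta_0,\dots,\theta_n\in\Theta$ such that, for $1\le i\le n$, the point $\theta_i$ is at $\|\cdot\|_\V$-distance more than $h$ from the affine hull $E_{i-1}$ of its predecessors. The function $\|\theta_i-\theta\|_V^2$ is linear in $V$ and convex in $\theta$, and $\V$ is compact and convex. By the minimax theorem there is $V^{(i)}\in\V$ with $\|\theta_i-\theta\|_{V^{(i)}}>h$ for all $\theta\in E_{i-1}$.

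Let $V=\frac1n\sum_iV^{(i)}\in\V$. In the metric $\|\cdot\|_V$, each $\theta_i$ is at distance at least $h/\sqrt n$ from $E_{i-1}$. This metric is therefore Euclidean on $E_n$, and the simplex with vertices $\theta_0,\dots,\theta_n$ has volume at least
\[
\frac{(h/\sqrt n)^n}{n!}\ge\big(15\sqrt{\beta/n}\big)^n .
\]
A ball of radius $\sqrt\beta$ meets $E_n$ in volume at most $(2\pi e\beta/n)^{n/2}\le(5\sqrt{\beta/n})^n$. So at least $3^n$ such balls are needed to cover the simplex. By convexity the simplex lies in $\Theta$, which is a contradiction.

The points of $E$ within $\|\cdot\|_\V$-distance $h$ of $\Theta$ form a set of diameter at most $D+2h$. Let $\mathcal N$ be a maximal $h$-separated subset of it. Comparing volumes gives $\#\mathcal N\le(5+2D)^n$. Some nonrandom $\theta'\in\mathcal N$ has $\|\theta'-\theta_\star\|_\V\le2h$, and least squares over $\mathcal N$ satisfies
\[
-Z_\tau(\hat\theta-\theta_\star)\le-Z_\tau(\theta'-\theta_\star)=Z_\tau(\theta_\star-\theta')+\|\theta'-\theta_\star\|^2_{V_\tau}.
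\]
Insert this in \eqref{eq:identity}, and apply \eqref{eq:canonical} with a union bound over $\#\mathcal N+1$ vectors. With probability at least $1-\delta$:
\[
\|\hat\theta-\theta_\star\|^2_{V_\tau}\le8Z_\tau\big((\hat\theta-\theta_\star)/2\big)+4Z_\tau(\theta_\star-\theta')+16h^2\le12\log\frac{\#\mathcal N+1}\delta+16h^2 .
\]
The theorem follows, since $\log(\#\mathcal N+1)\le C\beta\ell^2$ and $h^2\le C\beta^3\ell^2$. \hfill$\blacksquare$

\subsection{An Inequality That No Prior Proves}\label{sec:noprior}

The proofs above use only \eqref{eq:canonical} and the inclusion $V_\tau\in\V$. This suffices for the worst case, but it can lose a power of the dimension on a natural example. Let $\X$ be the set of $n\times n$ matrices of operator norm at most one, with the trace inner product. With random signs as noise, the matrix Azuma inequality \citep{tropp} gives $\|S_T\|_\op\le C\sqrt{T\log(2n/\delta)}$ with probability at least $1-\delta$.

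\begin{proposition}
For this $\X$ and $n\ge2$, there is a random pair $(S,V)$ with $V\in\V$ and $\E\exp(\langle\lambda,S\rangle-\frac12\|\lambda\|_V^2)\le1$ for all $\lambda$, such that $\|S\|_\op=\sqrt T\,(n/8)^{1/4}$ surely.
\end{proposition}

\begin{proof}
The example was suggested by the hidden matching problem of \citet{gavinsky}. By scaling, take $T=1$. Let $y,z$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, and put $a=(n/8)^{1/4}$ and $S=a\,yz^\T$. Let $V$ come from the measure that puts mass $1/2$ at $yz^\T$ and spreads mass $1/2$ uniformly over the signed permutation matrices. With $q=y^\T\lambda z$,
\[
\langle\lambda,S\rangle-\frac12\|\lambda\|_V^2=aq-\frac{q^2}4-\frac{\|\lambda\|_F^2}{4n}.
\]
If $\|\lambda\|_F^2>n^2/(2a^2)$, this is at most $a^2-n/(8a^2)=0$. Otherwise, let $\sigma_i$ be the singular values of $\lambda$. Using $\cosh x\le e^{x^2/2}$ to replace $y$ and then $z$ by Gaussian vectors, we get
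\[
\E e^{aq}\le\prod_i(1-a^2\sigma_i^2/n^2)^{-1/2}\le\exp(a^2\|\lambda\|_F^2/n^2).
\]
This suffices because $a^2\le n/4$.
\end{proof}

\section{Lower Bounds from Random Tree Codes}\label{sec:lower}

Fix an integer $1\le L\le d/2$ and set
\[
m\triangleq\Big\lfloor\frac{d-1}L\Big\rfloor\ge\frac d{4L},\qquad b\triangleq\frac L{\sqrt m}\le\frac{2L^{3/2}}{\sqrt d}.
\]
Choose $L$ disjoint blocks of $m$ coordinates in $\R^d$, and let $e_0$ be a coordinate vector outside them. A \emph{node} is a string $u\in\{\pm1\}^k$ with $0\le k\le L$. It is a \emph{leaf} if $k=L$ and \emph{internal} otherwise. To each internal node $v$ of length $k$ we attach a unit vector $\xi_v$, with entries $\pm m^{-1/2}$ in block $k+1$ and zeros elsewhere. For $u$ of length $k$, define
\[
\theta_u\triangleq\sum_{i=1}^ku_i\,\xi_{u_{1:i-1}} .
\]
This is a tree code, as in \citet{schulman}. Distinct blocks are orthogonal, so
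\begin{equation}\label{eq:path}
\langle\theta_u,\xi_{u_{1:i-1}}\rangle=u_i\quad(i\le k),\qquad|\theta_u|^2=k,\qquad|\langle\theta_u,\xi_v\rangle|\le1\quad\textnormal{for all }v .
\end{equation}
An adaptive design can follow the noise down the tree and reach any of the $2^L$ leaves. The next proposition says that a fixed design sees only $2d$ nodes, up to a small remainder. It is proved in Section~\ref{sec:aux}.

\begin{proposition}\label{prop:tree}
The entries of the $\xi_v$ can be chosen so that:
\begin{enumerate}[label=(\roman*)]
\item $|\langle\xi_v,\xi_{v'}\rangle|\le3\sqrt{L/m}$ for all $v\ne v'$.
\item For every $V\succeq0$ with $\tr V\le L$, there is a set $U$ of at most $2d$ nodes such that each $\theta_u$ can be written as $\theta_{u'}+s_u$ with $u'\in U$, where
\[
\E\max_u|\langle s_u,V^{1/2}G\rangle|\le Cb\qquad\textnormal{and}\qquad\|s_u\|_V^2\le40\,(\|V\|_\op\vee1)\,L/m .
\]
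\end{enumerate}
\end{proposition}

We fix such a choice for the rest of the section.

\subsection{Norms: Completing the Proof of Theorem~\ref{thm:norm}}

Take $L=\lfloor\frac12\sqrt{d\log d}\rfloor$ and define $\|y\|=|y|\vee\max_u|\langle\theta_u,y\rangle|$. Let $\X$ be the unit ball of this norm. Since $\gamma$ is proportional to $\sqrt T$, it suffices to consider $T=L$. Every $V\in\V$ then has $\tr V\le L$ and $\|\theta_u\|_V^2\le L$ for all $u$. By Proposition~\ref{prop:tree} and the Gaussian maximal inequality,
\[
\E\|V^{1/2}G\|\le\sqrt L+\sqrt{2L\log(4d)}+Cb\le C\sqrt{L\log d}.
\]
By \eqref{eq:path}, $\|\xi_v\|=1$. Let $W_{1:L}$ be independent random signs and let $X_k=\xi_{W_{1:k-1}}$. Then $S_L=\theta_u$ for the leaf $u=W_{1:L}$, and $\|S_L\|=\langle\theta_u,\theta_u\rangle=L$. \hfill$\blacksquare$

\subsection{Estimation: Proof of Theorem~\ref{thm:lower}}

Let $\Theta_1$ consist of $0$ and the vectors $e_0+\theta_u$ for all nodes $u$. Let
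\[
\X_1=\big\{\tfrac12(\xi_v-pe_0):v\textnormal{ internal},\ p\in[-1,1]\big\},
\]
a subset of the Euclidean unit ball. Take $T=jL$ for any integer $j\ge100L$. For the first statement, $\Theta=j^{-1/2}\Theta_1$ and $\X$ is the unit ball. For the second, $\Theta$ is the convex hull of $j^{-1/2}\Theta_1$ and $\X=\X_1$. Neither $D$ nor the supremum of the left side of \eqref{eq:beta} depends on $j$, so we evaluate them at $j=1$. Then $\tr V\le L$ on $\V$, and $D\le2(L+1)\le2d$.

\paragraph{Fixed designs, finite set.}
Split $V=V'+V''$ spectrally, where $V'$ carries the eigenvalues above $\sqrt m$. The expression in braces in \eqref{eq:beta} is the sum of the corresponding expressions for $V'$ and $V''$. The matrix $V'$ has rank at most $L/\sqrt m=b$, so its part has expected supremum at most $b/2$.

Apply Proposition~\ref{prop:tree} to $V''$. It writes each $\theta-\theta_0$ as $\lambda+s$, where $\lambda$ takes at most $2d+1$ values, $s$ is zero or one of the $s_u$, and $\|s\|^2_{V''}\le40b$. Put $y=(V'')^{1/2}G$. Since $\|\lambda+s\|^2_{V''}\ge\frac12\|\lambda\|^2_{V''}-\|s\|^2_{V''}$,
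\[
\langle\lambda+s,y\rangle-\frac12\|\lambda+s\|^2_{V''}\le2\Big(\langle\lambda/2,y\rangle-\frac12\|\lambda/2\|^2_{V''}\Big)+\langle s,y\rangle+20b .
\]
The exponential of the term in parentheses has mean one, so its expected maximum over $\lambda$ is at most $\log(2d+1)$. The left side of \eqref{eq:beta} is therefore at most
\begin{equation}\label{eq:finite}
C(\log d+b).
\end{equation}

\paragraph{Fixed designs, convex hull.}
Write $V=\sum_i\mu_ix_ix_i^\T$ as a finite sum, with $x_i=\frac12(\xi_{v_i}-p_ie_0)$ and $\sum_i\mu_i\le L$. Put $J\theta=(\sqrt{\mu_i}\langle\theta,x_i\rangle)_i$. Then $|J\theta|=\|\theta\|_V$, and we may replace $\langle\theta,V^{1/2}G\rangle$ by $\langle J\theta,G'\rangle$ for a standard Gaussian vector $G'$.

Let $f_u$ be $J\theta_u$ with entry $i$ set to zero unless $v_i$ is a proper prefix of $u$. By Proposition~\ref{prop:tree}(i), $|J\theta_u-f_u|\le2b$. Fix an integer $k\ge1$ and give each node $v$ the mass $\sum_{i:v_i=v}\mu_i$. In the language of Lemma~\ref{lem:hitting}, call a segment bad if its nodes have total mass above $L/k$. There are no $k$ disjoint bad segments. The lemma and \eqref{eq:path} give a set $U'$ of at most $2k$ nodes such that every $f_u$ is within distance $\sqrt{L/k}$ of some $f_{u'}$ with $u'\in U'$.

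Let $P$ be the orthogonal projection on the span of $Je_0$ and these $f_{u'}$. Then $P$ has rank at most $2k+1$, and $|(I-P)J\theta_u|\le\sqrt{L/k}+2b$ for all $u$. Every vector $z$ satisfies
\[
\langle z,G'\rangle-\tfrac12|z|^2\le\tfrac12|PG'|^2+\langle z,(I-P)G'\rangle .
\]
Take $z=J(\theta-\theta_0)$. The last term is linear in $\theta$, so it is maximized at a point of $\Theta_1$, and its part involving $\theta_0$ has mean zero. The left side of \eqref{eq:beta} is thus at most $k+\frac12+\E\max_u\langle J\theta_u,(I-P)G'\rangle$.

Now decompose $\theta_u$ by Proposition~\ref{prop:tree}(ii). By Jensen's inequality, replacing $G'$ by $(I-P)G'$ does not increase the expected maximum over the $s_u$. We obtain the bound
\[
k+\tfrac12+\sqrt{2\log(2d)}\,\big(\sqrt{L/k}+2b\big)+Cb .
\]
With $k=\lceil(L\log d)^{1/3}\rceil$, this is at most
\begin{equation}\label{eq:hull}
C\big((L\log d)^{1/3}+b\sqrt{\log d}\big).
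\end{equation}

\paragraph{Adaptive designs.}
We make $\theta_\star=0$ indistinguishable from a random leaf by keeping the posterior mean of every response at zero. This resembles the feedback rule of \citet{horstein}. For a different lower bound with adaptive covariates, see \citet{lattimore}.

Divide time into $L$ phases of $j$ rounds and put $\alpha=1/(2\sqrt j)$. For a leaf $u$, \emph{scenario $u$} has parameter $\vartheta_u\triangleq j^{-1/2}(e_0+\theta_u)$. In round $t$ of phase $k$ it uses
\begin{equation}\label{eq:design}
X_t=\tfrac12(\xi_{u_{1:k-1}}-p_te_0),\qquad p_t=\tanh\Big(\alpha\sum_i(Y_i+\alpha p_i)\Big),
\end{equation}
where the sum is over the earlier rounds of phase $k$. By \eqref{eq:path}, $Y_t=\alpha(u_k-p_t)+W_t$. Let $\bar\Prob$ be the law of $(u,Y_{1:T})$ when $u$ is uniform. Under $\bar\Prob$, $p_t$ is the conditional mean of $u_k$ given $u_{1:k-1}$ and $Y_{1:t-1}$.

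\emph{Scenario $0$} has parameter $0$ and also uses \eqref{eq:design}, but it draws $u$ as it goes. At the end of phase $k$ it draws the sign $u_k$ with mean given by the formula for $p_t$, summed over the whole phase. Let $\Prob_0$ be the resulting law of $(u,Y_{1:T})$.

Reveal the responses in order, and reveal $u_k$ after phase $k$. The conditional law of $u_k$ is the same under $\bar\Prob$ and $\Prob_0$. The conditional law of $Y_t$ is $\mathsf N(0,1)$ under $\Prob_0$. Under $\bar\Prob$ it is a mixture of $\mathsf N(\zeta,1)$ with $\E\zeta=0$, $\E\zeta^2\le\alpha^2$ and $|\zeta|\le1$. With $\zeta'$ an independent copy of $\zeta$, the $\chi^2$-divergence of this mixture from $\mathsf N(0,1)$ is $\E e^{\zeta\zeta'}-1\le\E(\zeta\zeta')^2\le\alpha^4$. The chain rule gives $\KL(\bar\Prob,\Prob_0)\le T\alpha^4=L/(16j)$. By Pinsker's inequality, the total variation distance is at most $1/50$.

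The two parameters are nevertheless far apart. Let $\Delta=\|\vartheta_u\|^2_{V_T}=\alpha^2\sum_t(u_k-p_t)^2$, where $k$ is the phase of round $t$. Note that $\Delta\le L$. Under $\bar\Prob$, the argument of $\tanh$ in \eqref{eq:design} has second moment at most $(j\alpha^2)^2+j\alpha^2=5/16$. Hence $\bar\E(u_k-p_t)^2=1-\bar\E p_t^2\ge11/16$ and $\bar\E\Delta\ge11L/64$. The data are a function of $(u,Y_{1:T})$, and $\|\hat\theta\|^2_{V_T}+\|\hat\theta-\vartheta_u\|^2_{V_T}\ge\Delta/2$. So every estimator has
\[
\E_0\|\hat\theta\|^2_{V_T}+\bar\E\|\hat\theta-\vartheta_u\|^2_{V_T}\ge\frac12\int\Delta\,\mathrm d(\bar\Prob\wedge\Prob_0)\ge\frac L2\Big(\frac{11}{64}-\frac1{50}\Big)\ge\frac L{15}.
\]
Its expected error is thus at least $L/30$ in one of the scenarios.

\paragraph{Choice of depth.}
For the first statement take $L=\lfloor c\,d^{1/3}\beta^{2/3}\rfloor$. For the second take $L=\lfloor c\,(\beta^3\wedge d^{1/3}\beta^{2/3})/\log d\rfloor$. Recall that $b\le2L^{3/2}/\sqrt d$. Choose $c$ small, and then the constant in the hypothesis $\beta\ge C\log d$ large. Then $1\le L\le d/2$, and \eqref{eq:finite} and \eqref{eq:hull}, respectively, are at most $\beta$. \hfill$\blacksquare$

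\section{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lem:entropy}
Assume \eqref{eq:beta}. For every $V\in\V$ and $r>0$, the set $\Theta$ is covered by $N$ balls of $\|\cdot\|_V$-radius $r$, with $\log N\le C(\beta\ell+\beta^2/r^2)$.
\end{lemma}

\begin{proof}
Fix $\theta_0\in\Theta$ and $R\ge\sqrt\beta$. Let $A$ be the set of $\theta\in\Theta$ with $\|\theta-\theta_0\|_V\le R$, and let $w=\E\sup_{\theta\in A}\langle\theta-\theta_0,V^{1/2}G\rangle$. The matrix $(\beta/R^2)V$ belongs to $\V$, so \eqref{eq:beta} gives $w\sqrt\beta/R-\beta/2\le\beta$. Hence $w\le\frac32R\sqrt\beta$. By \eqref{eq:sudakov}, for every $r'>0$ the set $A$ is covered by $\exp(C\beta R^2/r'^2)$ balls of radius $r'$ centered in $\Theta$.

Start from one ball of radius $2^i\sqrt\beta\ge D$, with $0\le i\le C\ell$. Halve the radius $i$ times, multiplying the number of balls by at most $e^{C\beta}$ each time. Finally apply the estimate with $R=\sqrt\beta$ and $r'=r$.
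\end{proof}

A \emph{segment} of the tree is a pair $(u',u)$ with $u'$ a proper prefix of $u$. Its nodes are those on the path from $u'$ to $u$, including $u'$ and excluding $u$. Its vector is $\theta_u-\theta_{u'}$, which is a signed sum of the $\xi_v$ over its nodes. Segments are \emph{disjoint} if they share no node. There are at most $L2^{L+1}\le4^L$ segments.

\begin{lemma}\label{lem:hitting}
Suppose that some segments are called bad, and that no $k$ bad segments are pairwise disjoint. Then there is a set $U$ of at most $2k$ nodes with the following property. Every node $u$ has a prefix $u'\in U$ such that either $u'=u$ or $(u',u)$ is not bad.
\end{lemma}

\begin{proof}
Select a bad segment whose first node $v$ is as deep as possible. Any bad segment that meets it starts no deeper than $v$, and so contains $v$. Mark $v$, discard all bad segments containing $v$, and repeat. The selected segments are disjoint, so fewer than $k$ nodes are marked. Every bad segment contains a marked node.

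Let $U$ consist of the root and the children of the marked nodes. If $u'$ is the longest prefix of $u$ in $U$ and $u'\ne u$, then $(u',u)$ contains no marked node.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Draw the signs of all entries independently and uniformly. By Hoeffding's inequality and a union bound, (i) fails with probability at most $4^Le^{-9L/2}\le e^{-3}$.

Let $\mathcal Q$ be the set of matrices $0\preceq Q\preceq I$ with $\tr Q\le L$. For $A\in\R^{d\times d}$, put $F(A)=\sup_{Q\in\mathcal Q}\|Q^{1/2}A\|_F$. This is a norm, it is $1$-Lipschitz in the Frobenius norm, and $F(A)\le\sqrt L\|A\|_\op$. A matrix $H$ of i.i.d.\ standard Gaussians has $\E\|H\|_\op\le2\sqrt d$. Gaussian concentration therefore gives
\[
\E e^{aF(H)}\le\exp\big(2a\sqrt{Ld}+a^2/2\big)\qquad\textnormal{for all }a>0 .
\]

Fix $d$ pairwise disjoint segments with vectors $s_1,\dots,s_d$, and let $A$ have columns $\sqrt m\,s_i$. By disjointness, the nonzero entries of $A$ are independent random signs in fixed positions. So $\sqrt{2/\pi}\,A$ has the law of the conditional expectation of $H$ given the signs of its entries in those positions. By Jensen's inequality, the last display also holds for $\sqrt{2/\pi}\,A$. Taking $a=3\sqrt{Ld}$ gives
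\[
\Prob\big(\sqrt{2/\pi}\,F(A)\ge5\sqrt{Ld}\big)\le e^{-9Ld/2}.
\]
There are at most $4^{Ld}$ choices of the segments. With probability at least $1-e^{-3}$, all of them therefore satisfy
\begin{equation}\label{eq:packing}
\frac1d\sum_{i=1}^d\|s_i\|_Q^2\le\frac{40L}m\qquad\textnormal{for every }Q\in\mathcal Q .
\end{equation}
Fix signs for which both (i) and \eqref{eq:packing} hold.

Now let $V\succeq0$ have trace at most $L$. Let $Q\in\mathcal Q$ be obtained from $V$ by replacing each eigenvalue above one by one. Call a segment bad if its vector has $\|s\|_Q^2>40L/m$. By \eqref{eq:packing}, no $d$ bad segments are pairwise disjoint. Lemma~\ref{lem:hitting} gives the set $U$ and decompositions $\theta_u=\theta_{u'}+s_u$ with $\|s_u\|_Q^2\le40L/m$. The second bound in (ii) follows from $V\preceq(\|V\|_\op\vee1)Q$.

For the first bound, let $P$ project on the eigenvectors of $V$ with eigenvalue above one. Since $P\preceq Q$, the Cauchy--Schwarz inequality gives
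\[
\E\max_u|\langle Ps_u,V^{1/2}G\rangle|\le\sqrt{40L/m}\;\E|V^{1/2}G|\le\sqrt{40}\,b .
\]
Since $(I-P)V\preceq Q$, each $\langle(I-P)s_u,V^{1/2}G\rangle$ is a centered Gaussian with variance at most $40L/m$. There are fewer than $2^{L+1}$ nodes, so the expected maximum of their absolute values is at most $\sqrt{2\log(2^{L+2})}\sqrt{40L/m}\le Cb$. Adding the two estimates proves (ii).
\end{proof}

\end{document}
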